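# Maximizing Submodular Functions on a Budget Schedule: Optimal Factors without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCSK-C problem asks for at most $k$ elements that maximize a monotone submodular function $f$ while a submodular cost $g$ stays within a budget. Padmanabhan, Zhu, Basu and Pavan studied a greedy algorithm that releases the budget on a schedule, and whose guarantee has a data-dependent additive error. We ask whether a schedule can make this error small. If every pick is final, no schedule fixed in advance can. If just one pick may remain undecided between two candidates, the equal schedule suffices: for modular $g$, the error falls to twice the value of the best single element.

We then remove the error altogether. For any fixed number of monotone submodular costs of curvature at most $1-\rho$, we obtain the factor $1-e^{-\rho}$ deterministically, with no $\varepsilon$ loss and no budget violation. In particular, this is a deterministic $(1-1/e)$-approximation for any fixed number of knapsack constraints. If $f$ has curvature at most $c$, a zero-error randomized algorithm attains $(1-c)\rho+c(1-e^{-\rho})$ whenever this number is below 1. The factor is efficiently computable, and we prove that it is optimal. Both algorithms produce one polynomial-size list of sets that serves all budgets, as well as the difference problem DIFF-C.

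## 1 INTRODUCTION

Let $V$ be a set of $n$ elements. For a set function $f$, write $f(T\mid S)=f(S\cup T)-f(S)$. The function is *monotone* if these marginal gains are nonnegative, and *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. Unless stated otherwise, our objectives and costs are monotone, submodular, zero on $\emptyset$, and given by value oracles. Such a function has *curvature at most $c$* if $f(v\mid V-v)\ge(1-c)f(v)$ for all $v$ [Conforti and Cornuéjols, 1984]. Under a cardinality constraint, the greedy algorithm achieves the factor $1-1/e$ [Nemhauser et al., 1978].

**SCSK-C and DIFF-C.** Padmanabhan et al. [2023] consider two ways of adding a cost $g$. In SCSK-C, one maximizes $f(S)$ subject to $g(S)\le\theta$ and $|S|\le k$. In DIFF-C, one maximizes $h(S)=f(S)-g(S)$ subject to $|S|\le k$. They argue that a data-dependent guarantee should be efficiently computable. For SCSK-C, their guarantee has the form $(1-1/e)f(\mathrm{OPT})-A$, where $A$ is computed during the greedy run. It can be as large as the main term.

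**Budget Schedules.** Their experiments include a *budget-conscious* greedy algorithm. It takes a schedule $\theta_1,\dots,\theta_k$, and in step $i$ it adds the element of largest marginal gain that keeps the cost at most $\theta_i$, if there is one. They try the equal schedule $\theta_i=i\theta/k$ and random schedules. This suggests a question: *can pacing the budget remove the additive error, and what is the best factor that remains?*

**Our Contributions.** For $0<\rho\le1$, call $g$ *$\rho$-additive* if

$$g(S\mid Y)\ \ge\ \rho\sum_{v\in S}g(v\mid Y)\qquad\text{for all disjoint }S,Y\subseteq V. \tag{1}$$

The largest such $\rho$ is the supermodularity ratio of Bogunovic et al. [2018]. A modular cost is $1$-additive. A cost of curvature at most $1-\rho$ is $\rho$-additive, since $g(S\mid Y)\ge\sum_{v\in S}g(v\mid V-v)$. The number of followers of a seed set is $(1/r)$-additive if each user follows at most $r$ candidates. Define

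$$\alpha(c,\rho)=(1-c)\rho+c\,(1-e^{-\rho}).$$

*One undecided pick is enough.* With final picks, every schedule chosen without looking at $f$ has ratio $O(1/\log k)$, even for modular $f$ and $g$ (Theorem 1). Our DEFERRED GREEDY algorithm follows the equal schedule but may leave one pick open. With $O(nk)$ queries, it finds a feasible set of value at least $(1-e^{-\rho})f(\mathrm{OPT})-2\max_v f(v)$ (Theorem 2).

*No additive error.* For $d$ costs that are $\rho$-additive, we obtain the factor $1-e^{-\rho}$ deterministically in time $n^{O(d)}$ (Theorem 3). If $f$ has curvature at most $c$, a local search with deferred moves attains $\alpha(c,\rho)$ (Theorem 4). No better factor is possible with polynomially many queries (Theorem 5). Since a curvature is determined by $O(n)$ function values, the factor can be computed before the algorithm starts.

*All budgets at once.* Both algorithms build a list that does not depend on $k$ or on the budgets. It handles SCSK-C and DIFF-C for every nondecreasing combination of the $d$ costs (Theorem 6).

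**Prior and Related Work.** For a single knapsack constraint, Sviridenko [2004] attained $1-1/e$ by partial enumeration, and Jiang et al. [2026] reduced the number of queries to $O(n^2)$. SCSK-C with a modular cost already has two constraints. For a fixed number of knapsacks, Kulik et al. [2013] and Chekuri et al. [2010] give randomized $(1-1/e-\varepsilon)$-approximations in time $n^{\mathrm{poly}(1/\varepsilon)}$. Mizrachi et al. [2019] obtain $1/e-\varepsilon$ deterministically, by a dynamic program that in effect searches over schedules. To our knowledge, no deterministic algorithm attaining $1-1/e$ was known for two or more knapsack constraints.

For objectives of curvature $c$, the factor $1-c/e-\varepsilon$ is known for a matroid [Sviridenko et al., 2017] and for one knapsack [Yoshida, 2016]. The case $\rho=1$ of Theorem 4 gives exactly $1-c/e$ for any fixed number of knapsacks. For submodular costs, the curvature-dependent algorithms of Iyer and Bilmes [2013] exceed the budget, or have a factor involving a quantity that Padmanabhan et al. [2023] show is NP-hard to compute. Vombatkere and Terzi [2026] study approximate Pareto frontiers between a submodular utility and a cost.

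Several of our tools are borrowed. Bounding a submodular cost by a modular one follows Iyer and Bilmes [2013]. Keeping few decisions fractional is the idea of the Shapley–Folkman lemma [Starr, 1969] and of Bárány and Grinberg [1981]. In submodular maximization, Buchbinder and Feldman [2018] use extreme points to keep a distribution small, and Ene and Nguyen [2019] maintain few fractional coordinates for one knapsack. Our addition is to weight each new move so that the weight stays valid *however the open decisions are resolved*. A linear program can then keep revising those decisions without accumulating error.

## 2 LIMITS OF SCHEDULES WITH FINAL PICKS

The following theorem covers the equal schedule, random schedules, and the basic greedy algorithm, for which $\theta_i=\theta$.

**THEOREM 1.** *Let $k=4^r$ and $\theta=1$. There is a modular cost $g$ with the following property. For every distribution over schedules in $[0,1]^k$, there is a modular $f$ with $\max_v f(v)\le2$ and $f(\mathrm{OPT})\ge\sqrt k$ on which the budget-conscious greedy algorithm has expected value at most*

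$$\Big(\frac{2}{r+1}+\frac1{\sqrt k}\Big)f(\mathrm{OPT}).$$

*Proof.* Take $k$ elements of each cost $1/k,2/k,\dots,1$. For $m\in\{2^r,2^{r+1},\dots,4^r\}$, let $f_m(v)=g(v)+1$ if $g(v)\ge1/m$, and $f_m(v)=g(v)$ otherwise. Taking $m$ elements of cost $1/m$ shows that $f_m(\mathrm{OPT})\ge m$.

Under every $f_m$, value increases strictly with cost, so the algorithm always takes a most expensive affordable element. The costs of its picks therefore do not depend on $m$. Let $N_m$ count the picks of cost at least $1/m$. A pick of cost $x$ contributes at most $2x$ to $\sum_m N_m/m$, so this sum is at most $2$. Hence $\mathbb E[N_m]\le2m/(r+1)$ for some $m$. The output has $f_m$-value at most $N_m+1$, which gives the bound. □

On these instances, any valid guarantee $(1-1/e)f(\mathrm{OPT})-A$ has $\mathbb E[A]\ge(1-1/e-o(1))f(\mathrm{OPT})$. The algorithm of the next section has additive error at most $4$ on them.

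## 3 DEFERRED GREEDY ALGORITHM FOR SCSK-C

We first work with $d\ge1$ nonnegative modular costs $a_1,\dots,a_d$ and budgets $b_1,\dots,b_d\ge0$. Write $M=\max_v f(v)$, and let $\bot$ be a dummy element with zero cost and zero marginal gain.

Step $s$ creates a *slot* $S_s$, which holds the remaining candidates for the $s$th pick. A slot is *closed* if it has one candidate, and *open* otherwise. Slots only shrink.

**Algorithm 1** DEFERRED GREEDY

```
for i = 1 to k do
    S_i = V ∪ {⊥}
    w_s(v) = f(v | S_1 ∪ ... ∪ S_{s-1})  for all s ≤ i and v ∈ S_s
    p = an optimal vertex of the linear program (2)
    S_s = support of p_s                 for all s ≤ i
end for
return the set X of non-dummy elements in closed slots
```

The variables of the linear program are probability distributions $p_s$ on $S_s$, for $s\le i$:

$$\max\ \sum_{s\le i}\sum_{v\in S_s}w_s(v)p_s(v)\quad\text{subject to}\quad\sum_{s\le i}\sum_{v\in S_s}a_j(v)p_s(v)\le\frac ik\,b_j\quad(1\le j\le d). \tag{2}$$

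Thus the expected cost follows the equal schedule. The program is feasible, since the previous solution can be extended by $\bot$. Apart from nonnegativity it has $i+d$ constraints, so a vertex has at most $i+d$ nonzero coordinates. After every iteration, therefore,

$$\sum_{s\le i}(|S_s|-1)\le d. \tag{3}$$

For $d=1$, at most one slot is open, and it has two candidates.

**THEOREM 2.** *Algorithm 1 runs in polynomial time, makes $O(k(n+k+d))$ queries, and returns $X$ with $|X|\le k$ and $a_j(X)\le b_j$ for all $j$. For every $\rho\in(0,1]$ and every set $O$ with $|O|\le k$ and $\rho\,a_j(O)\le b_j$ for all $j$,*

$$f(X)\ \ge\ (1-e^{-\rho})f(O)-2dM.$$

*Proof.* The query bound follows from (3). The closed slots contribute their full cost to the constraints of (2), and the other contributions are nonnegative. Hence $X$ is feasible.

At the end of iteration $i$, recompute the weights $w_s$ from the shrunken slots. These are the weights that iteration $i+1$ uses for $s\le i$, and by submodularity none has decreased. Let $\Phi_i$ be the value of $p$ under these weights, so $\Phi_i$ is at least the optimum of (2). Let $U_i$ be the union of all slots, and $X_i$ the union of the closed ones. Put $\Phi_0=0$ and $U_0=X_0=\emptyset$.

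**CLAIM 1.** $f(U_i)-dM\le\Phi_i\le f(X_i)+dM$.

For the first inequality, submodularity and (3) give

$$f(U_i)\le\sum_{s\le i}\sum_{v\in S_s}w_s(v)=\Phi_i+\sum_{s\le i}\sum_{v\in S_s}(1-p_s(v))\,w_s(v)\le\Phi_i+dM.$$

For the second, add the elements of the closed slots in order. The element of slot $s$ is added to a subset of $S_1\cup\dots\cup S_{s-1}$, so it gains at least its weight. There are at most $d$ open slots, and each contributes at most $M$ to $\Phi_i$. This proves the claim.

In iteration $i+1$, extend $p$ by giving probability $\rho/k$ to each element of $O$ and the rest to $\bot$. The $j$th cost grows by $\rho\,a_j(O)/k\le b_j/k$, so the extension is feasible. Hence

$$\begin{aligned}\Phi_{i+1}&\ge\Phi_i+\frac\rho k\sum_{o\in O}f(o\mid U_i)\ \ge\ \Phi_i+\frac\rho k\big(f(O)-f(U_i)\big)\\&\ge\Big(1-\frac\rho k\Big)\Phi_i+\frac\rho k\big(f(O)-dM\big).\end{aligned}$$

It follows that

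$$\Phi_k\ge\big(1-(1-\rho/k)^k\big)\big(f(O)-dM\big)\ge(1-e^{-\rho})f(O)-dM.$$

The second inequality of Claim 1 completes the proof. □

For SCSK-C with a $\rho$-additive cost, take $a_1(v)=g(v)$ and $b_1=\theta$. Then $g(X)\le a_1(X)\le\theta$ and $\rho\,a_1(\mathrm{OPT})\le g(\mathrm{OPT})\le\theta$. The additive error is $2M$, and the algorithm does not need to know $\rho$.

The error must grow linearly with the number of costs.

**OBSERVATION 1.** *There is an $\varepsilon>0$ such that, unless P = NP, no algorithm running in time polynomial in $n$ and $d$ guarantees $(1-1/e)f(\mathrm{OPT})-\varepsilon dM$ under $d$ modular budgets.*

*Proof.* For some constant $\Delta$, it is NP-hard to approximate maximum independent set within a factor $2$ in graphs of maximum degree $\Delta$ [Alon et al., 1995]. Encode such an instance with $f(S)=|S|$, $k=n$, and one budget constraint per edge. Then $M=1$ and $d\le\Delta n/2\le\Delta(\Delta+1)f(\mathrm{OPT})/2$. For $\varepsilon=1/(4\Delta(\Delta+1))$, the guarantee would give a ratio of at least $1-1/e-1/8>1/2$. □

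### 3.1 REMOVING THE ADDITIVE ERROR

Given $f$ and costs $g_1,\dots,g_d$, call a list of sets *$\alpha$-dominating* if, for every $O\subseteq V$, it contains a set $X$ with

$$|X|\le|O|,\qquad g_j(X)\le g_j(O)\ \text{ for all }j,\qquad f(X)\ge\alpha f(O).$$

For any budgets and any $k$, the best feasible member of such a list is an $\alpha$-approximation.

**THEOREM 3.** *Given $f$, $\rho$, and $\rho$-additive costs $g_1,\dots,g_d$, a $(1-e^{-\rho})$-dominating list can be computed deterministically with $n^{O(d)}$ queries and calls to Algorithm 1.*

We use an intermediate notion for modular costs. A list is an *$(\alpha,K)$-list* if, for every $O$, it contains a set $X$ with

$$|X|\le|O|,\qquad a_j(X)\le\rho\,a_j(O)\ \text{ for all }j,\qquad f(X)\ge\alpha f(O)-KM.$$

The first lemma is the partial enumeration argument used by Sviridenko [2004] and Kulik et al. [2013]. It is lossless here because $K$ does not depend on $n$.

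**LEMMA 1.** *Let $\alpha<1$, and let $q\ge K/(1-\alpha)$ be a positive integer. Suppose that a procedure computes $(\alpha,K)$-lists for objectives of curvature at most $c$. For such objectives and $\rho$-additive costs, at most $n^q$ calls to it yield an $\alpha$-dominating list.*

*Proof.* Put all sets of size at most $q$ in the list. For each $Y$ of size $q$, call the procedure with

$$V_Y=\{v\notin Y: f(v\mid Y)\le f(Y)/q\}$$

as ground set, $f(\cdot\mid Y)$ as objective, and costs $a_j(v)=g_j(v\mid Y)$. Add $Y\cup X$ to the list for every returned $X$. The new objective has curvature at most $c$, because each marginal gain of $v$ is at least $f(v\mid V-v)\ge(1-c)f(v\mid Y)$.

Let $|O|>q$, and let $Y$ consist of the first $q$ elements picked from $O$ by the ordinary greedy algorithm. Each of these picks gained at least $f(o\mid Y)$, for every $o\in O\setminus Y$. Hence $O\setminus Y\subseteq V_Y$. Let $X$ be the returned set that serves $O\setminus Y$. Then $|Y\cup X|\le|O|$, and submodularity and (1) give

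$$g_j(Y\cup X)\le g_j(Y)+a_j(X)\le g_j(Y)+\rho\,a_j(O\setminus Y)\le g_j(O).$$

Finally,

$$f(Y\cup X)\ge f(Y)+\alpha\big(f(O)-f(Y)\big)-\frac Kq f(Y)\ge\alpha f(O).\qquad\square$$

The second lemma shows that polynomially many budget vectors suffice. A *guess* consists of numbers $\Delta_j\in\{0\}\cup\{a_j(v):v\in V\}$ and $z_j\in\{0,\dots,n\}$ for $1\le j\le d$. There are at most $(n+1)^{2d}$ guesses.

**LEMMA 2.** *For every set $O$ and integer $r\ge1$, there are a guess and a set $O'\subseteq O$ with $|O\setminus O'|\le dr$ such that, for all $j$,*

$$a_j(v)\le\Delta_j\ \text{ for }v\in O',\qquad a_j(O')\le z_j\Delta_j,\qquad(z_j+r-1)\Delta_j\le a_j(O).$$

*Proof.* If $|O|<r$, take $O'=\emptyset$ and the all-zero guess. Otherwise, let $T_j$ consist of $r$ elements of $O$ of largest $a_j$-cost, and let $\Delta_j$ be the smallest $a_j$-cost in $T_j$. Put $O'=O\setminus\bigcup_jT_j$ and $z_j=\lceil a_j(O')/\Delta_j\rceil$, with $z_j=0$ if $\Delta_j=0$. The first two properties are immediate. The third follows from $z_j\Delta_j\le a_j(O')+\Delta_j$ and $a_j(O')+r\Delta_j\le a_j(O)$. □

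*Proof of Theorem 3.* For modular costs, run Algorithm 1 for every $1\le k\le n$ and every guess, with $b_j=\rho z_j\Delta_j$. Collect the outputs together with $\emptyset$.

Given $O\ne\emptyset$, take $k=|O|$ and apply Lemma 2 with $r=1$. Then $\rho\,a_j(O')\le b_j\le\rho\,a_j(O)$ and $f(O')\ge f(O)-dM$. By Theorem 2 applied to $O'$, the collection is a $(1-e^{-\rho},3d)$-list. Since $3d\,e^{\rho}\le9d$, Lemma 1 applies with $c=1$ and $q=9d$. □

**Computing the Factor.** This proof uses (1) only for $|Y|=9d$. For each such $Y$, the best $\rho$ is the minimum ratio of a submodular function to a modular one, which can be found in polynomial time (see Nagano and Kawahara [2013]). For fixed $d$, one can therefore compute the best $\rho$ that the proof allows, rather than rely on the curvature.

### 3.2 EXTENSION TO THE CURVATURE OF THE OBJECTIVE

**THEOREM 4.** *Fix $d$, $c\in[0,1]$ and $\rho\in(0,1]$ with $\alpha=\alpha(c,\rho)<1$. Let $f$ have curvature at most $c$, and let $g_1,\dots,g_d$ be $\rho$-additive. There is a randomized algorithm that always outputs an $\alpha$-dominating list and has expected running time $n^{O(d^2/(1-\alpha))}$.*

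The only excluded case is $c=0$, $\rho=1$, which contains the exact knapsack problem. In this subsection, real arithmetic and sampling have unit cost.

We defer deletions as well as insertions. The search is guided by a variant of the potential of Filmus and Ward [2014], combined with the decomposition of Sviridenko et al. [2017].

**The Potential.** Let $\ell$ be the modular function with $\ell(v)=f(v\mid V-v)$. Then $f_1=f-\ell$ is monotone and submodular, and $\ell(O)\ge(1-c)f(O)$. Put $\mu=1-e^{-\rho}\le\rho$. For every $O$,

$$\mu f_1(O)+\rho\,\ell(O)=\mu f(O)+(\rho-\mu)\ell(O)\ge\alpha f(O). \tag{4}$$

Let $R_t(S)$ contain each element of $S$ independently with probability $t$, and let $\varphi_S(t)=\mathbb E f_1(R_t(S))$. Let $R(S)=R_\tau(S)$, where $\tau$ has density $\rho e^{\rho(t-1)}/\mu$ on $[0,1]$. Define

$$H(S)=\ell(S)+\int_0^1e^{\rho(t-1)}\frac{\varphi_S(t)}t\,dt,\qquad P(S)=\mu\,\mathbb E f_1(R(S)).$$

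Since $\varphi_{S+v}(t)-\varphi_{S-v}(t)=t\,\mathbb E f_1(v\mid R_t(S)-v)$, the marginal gains of $H$ are

$$D_v(S):=H(S+v)-H(S-v)=\ell(v)+\frac\mu\rho\,\mathbb E f_1\big(v\mid R(S)-v\big).$$

They lie in $[0,M]$ and are nonincreasing in $S$. In particular, $0=H(\emptyset)\le H(S)\le nM$. Also $\varphi_S'(t)=\sum_{v\in S}\mathbb E f_1(v\mid R_t(S)-v)$, so integration by parts gives

$$\sum_{v\in S}D_v(S)=f(S)-P(S). \tag{5}$$

**A Certificate.** Let $\hat P(S)$ and $\hat D_v(S)$ be obtained by replacing the expectations with averages over one common sample of $R(S)$. We still have $\hat D_v(S)\in[0,M]$. For a set $U$, modular costs $a_j$ and budgets $b_j\ge0$, define

$$B=\hat P(U)+\max\Big\{\sum_vy_v\hat D_v(U):\ y\in[0,1]^V,\ \sum_va_j(v)y_v\le b_j\text{ for all }j\Big\}. \tag{6}$$

Every set $R$ satisfies $f_1(O)\le f_1(R)+\sum_{o\in O}f_1(o\mid R-o)$. Multiply by $\mu$, average over the sample, and add $\rho\,\ell(O)$. By (4), the result is $\alpha f(O)\le\hat P(U)+\rho\sum_{o\in O}\hat D_o(U)$. Taking $y=\rho\mathbf 1_O$ shows that, *whatever the sample*,

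$$B\ge\alpha f(O)\quad\text{whenever }\rho\,a_j(O)\le b_j\text{ for all }j. \tag{7}$$

**The Algorithm.** Assume that $a_j(v)\le\Delta_j$ for all $v$ and $j$, and put $m=2d$. A slot now holds *moves*, whose weights are fixed when the slot is created. A *realization* chooses one move from each slot and applies these moves in order, starting from $\emptyset$. Let $L$ be the intersection, and $U$ the union, of the sets produced by all realizations.

**Algorithm 2** DEFERRED LOCAL SEARCH

```
loop
    discard all slots, so that L = U = ∅
    for n² rounds do
        draw fresh samples of R(U) and R(L), and compute B by (6)
        if f(L) ≥ B − (2m + 6)M then return L
        append a slot with the following moves:
            insert v, for v ∉ U    (weight  D̂_v(U), costs  a_j(v))
            delete v, for v ∈ L    (weight −D̂_v(L), costs −a_j(v))
            do nothing             (weight 0, costs 0)
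        choose a distribution on each slot, maximizing expected total
            weight subject to expected total j-th cost ≤ b_j + mΔ_j
            for all j; take an optimal vertex p of this linear program
        shrink every slot to its support, and update L and U
    end for
end loop
```

**LEMMA 3.** *With samples of size $O(n^4\log(n+1))$, Algorithm 2 has polynomial expected running time. Its output always satisfies $a_j(L)\le b_j+m\Delta_j$ for all $j$. It also always satisfies*

$$f(L)\ge\alpha f(O)-(2m+6)M$$

*for every $O$ with $\rho\,a_j(O)\le b_j$ for all $j$.*

*Proof.* We may assume $M>0$. When a slot is created, every realization of the earlier slots produces a set between the current $L$ and $U$. This remains true as those slots shrink. Thus, in every realization, only absent elements are inserted and only present elements are deleted. The indicator vector of the resulting set is the signed sum of its moves.

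It follows that $U\setminus L$ consists exactly of the elements named in open slots, so $L$ and $U$ are easy to compute. The vertex bound (3) holds as before, and it gives $|U\setminus L|\le2d=m$.

Let $C_j$ be the expected total $j$th cost under $p$. It is an average of the costs of sets between $L$ and $U$. Hence

$$a_j(L)\le C_j\le a_j(L)+m\Delta_j,\qquad C_j\le b_j+m\Delta_j. \tag{8}$$

This proves the cost bound. The value bound follows from the stopping test and (7). It remains to bound the running time.

In any round, let $y$ attain the maximum in (6). Extend $p$ to the new slot as follows: insert each $v\notin U$ with probability $y_v/n$, delete each $v\in L$ with probability $(1-y_v)/n$, and otherwise do nothing. By (8), the new expected cost is at most

$$C_j+\frac{b_j-a_j(L)}n\ \le\ C_j+\frac{b_j+m\Delta_j-C_j}n\ \le\ b_j+m\Delta_j.$$

So the extension is feasible. It adds $W/n$ to the objective, where

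$$W=\sum_{v\notin U}y_v\hat D_v(U)+\sum_{v\in L}y_v\hat D_v(L)-\sum_{v\in L}\hat D_v(L).$$

All sampled quantities lie in $[0,nM]$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every estimate in one pass of $n^2$ rounds has error at most $M/n$. We show that the algorithm stops during any such pass.

We have $D_v(L)\ge D_v(U)$ and $|U\setminus L|\le m$. The first two sums in $W$ therefore total at least

$$\sum_{v\in V}y_v\hat D_v(U)-(m+2)M.$$

By (5) and the inequality $P(U)\le P(L)+mM$, the last sum is at most

$$f(L)-P(L)+M\ \le\ f(L)-\hat P(U)+(m+2)M.$$

Thus $W\ge B-f(L)-(2m+4)M$. Whenever the stopping test fails, $W>2M$. If it fails in all $n^2$ rounds, the final value of the linear program exceeds $2nM$.

On the other hand, consider any realization of the final slots, and any one of its moves. Let $L$ and $U$ be the sets current when that move's slot was created. An insertion acts on a subset of $U$, so it changes $H$ by at least $D_v(U)$. A deletion acts on a superset of $L$, so it changes $H$ by at least $-D_v(L)$. Each weight therefore exceeds the actual change in $H$ by at most $M/n$. The total weight of any realization is then at most $nM+n^2\cdot M/n=2nM$, a contradiction.

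The expected number of passes is therefore at most two. □

*Proof of Theorem 4.* Given $d$ modular costs, add the cost $a_0\equiv1$. There are now $d+1$ costs, so $m=2(d+1)$. For each guess, run Algorithm 2 with budgets $b_j=\rho z_j\Delta_j$ on the elements that satisfy $a_j(v)\le\Delta_j$ for all $j$. If there are no such elements, output $\emptyset$. Restricting the ground set increases neither the curvature nor $M$.

Given $O$, apply Lemma 2 with $r=\lceil m/\rho\rceil+1$. By Lemma 3, the output for the resulting guess satisfies

$$a_j(L)\le\rho z_j\Delta_j+m\Delta_j\le\rho(z_j+r-1)\Delta_j\le\rho\,a_j(O).$$

For $j=0$, this gives $|L|\le|O|$. Since $\alpha\le\rho$, we have $\alpha r\le m+2$, and so

$$f(L)\ge\alpha f(O')-(2m+6)M\ge\alpha f(O)-\big((d+1)(m+2)+2m+6\big)M.$$

The outputs form an $(\alpha,O(d^2))$-list, and Lemma 1 completes the proof. □

### 3.3 TIGHTNESS OF THE FACTOR

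We hide the same set in an objective in the style of Nemhauser and Wolsey [1978] and in a cost in the style of Svitkina and Fleischer [2011]. Modular terms adjust the curvatures, as in Iyer and Bilmes [2013] and Sviridenko et al. [2017].

**THEOREM 5.** *Fix $c\in[0,1]$, $\rho\in(0,1]$ and $\varepsilon>0$. Consider SCSK-C instances in which $f$ has curvature at most $c$ and $g$ has curvature at most $1-\rho$. No algorithm making polynomially many queries finds a feasible set of value at least $(\alpha(c,\rho)+\varepsilon)f(\mathrm{OPT})$ with probability bounded away from zero on all such instances.*

*Proof.* Fix a small $\delta>0$. For a large integer $t$, put $k=t^2$, $n=k^3$ and $\beta=1-1/k$. Let $O$ be a uniformly random $k$-subset of $V$. Define

$$u(x)=\begin{cases}\beta^x,&0\le x\le t,\\ \beta^t\big(1-(x-t)/k\big),&t\le x\le k.\end{cases}$$

Writing $x=|S\cap O|$ and $y=|S\setminus O|$, set

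$$\begin{aligned}f(S)&=c\min\{1-\delta,\ 1-u(x)\beta^y\}+(1-c)|S|/k,\\ g(S)&=(1-\rho)\min\{k,\ y+\min\{x,t\}\}+\rho|S|.\end{aligned}$$

The marginal gains of $1-u(x)\beta^y$ are $\beta^{\min\{x,t\}+y}/k$ for elements of $O$ and $u(x)\beta^y/k$ for other elements. Both are nonnegative and nonincreasing in $x$ and $y$. Truncation preserves monotone submodularity, so $f$ and $g$ are monotone and submodular. The singleton values are $f(v)=1/k$ and $g(v)=1$, and the modular terms give the required curvature bounds.

Let $\theta=g(O)=\rho k+(1-\rho)t$. Then $O$ is feasible. Since $u(k)\le t/k$, we have $f(O)\ge1-\delta$ for large $t$.

Consider the functions

$$\bar f(S)=c\min\{1-\delta,1-\beta^{|S|}\}+(1-c)|S|/k,\qquad\bar g(S)=(1-\rho)\min\{k,|S|\}+\rho|S|,$$

which do not depend on $O$. They agree with $f$ and $g$ when $x\le t$. They also agree when $|S|\ge\Lambda k$, where $\Lambda=2+\ln(1/\delta)$, because then $y\ge k$ and $\beta^y\le\delta$. For a fixed set with $|S|<\Lambda k$,

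$$\Pr[x>t]\le\binom{|S|}t\Big(\frac kn\Big)^t\le(\Lambda/k)^t=n^{-\omega(1)}.$$

Fix the algorithm's random bits and run it on $(\bar f,\bar g)$. With probability $1-o(1)$ over $O$, the two pairs of functions agree on all its queries and on its output $S$. In that event it also outputs $S$ on $(f,g)$. If $S$ is feasible, then $|S|\le k$, so $|S|=\bar g(S)\le\theta$. Consequently,

$$f(S)\le c(1-\beta^\theta)+(1-c)\theta/k=\alpha(c,\rho)+o(1).$$

Choose $\delta$ so that $\alpha(c,\rho)/(1-\delta)<\alpha(c,\rho)+\varepsilon$. The success probability, averaged over $O$ and the random bits, is then $o(1)$. □

Taking $c=1$ shows that the factor in Theorem 3 is optimal as well.

## 4 FROM ONE LIST TO SCSK-C AND DIFF-C

A dominating list does not approximate the costs, so they can be combined afterwards in any monotone way.

**THEOREM 6.** *Let $g(S)=\psi(g_1(S),\dots,g_d(S))$, where $\psi$ is nondecreasing in each argument. Take an $\alpha$-dominating list for $f,g_1,\dots,g_d$. For every $k$ and every $\theta\ge g(\emptyset)$, the list contains an $\alpha$-approximation for SCSK-C. For every $k$, it also contains a set $X$ with $|X|\le k$ and*

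$$h(X)\ge\alpha\,h(\mathrm{OPT})-(1-\alpha)\,g(\mathrm{OPT}),$$

*where $h=f-g$ and $\mathrm{OPT}$ is optimal for DIFF-C.*

*Proof.* In each problem, take the member $X$ that serves the optimal set. Then $|X|\le k$, $g(X)\le g(\mathrm{OPT})$ and $f(X)\ge\alpha f(\mathrm{OPT})$. Both conclusions follow. □

**Volume Discounts.** Suppose that $g$ is a sum of a fixed number of nondecreasing concave functions of given nonnegative modular weights. Such a cost is submodular and can have curvature $1$. Theorem 6 nevertheless applies with $\rho=1$. It gives SCSK-C the factor $1-1/e$ deterministically, and the factor $1-c/e$ with zero error for any fixed $c>0$, in both cases within the budget.

**The Budget Sweep.** For DIFF-C, Padmanabhan et al. [2023] run their greedy algorithm once for each integer budget. For integer costs, their analysis has additive error $g(\mathrm{OPT})/e+A$, where $A$ is the greedy error at budget $g(\mathrm{OPT})$. For the costs just described, Theorem 6 removes $A$, and the number of runs does not depend on the range of $g$. For modular $g$, this DIFF-C guarantee is due to Harshaw et al. [2019].

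## 5 CONCLUSIONS

A schedule fixed in advance cannot control the additive error of a greedy algorithm whose picks are final. With one open pick per budget, the equal schedule reduces the error to the value of a few elements, and enumeration then removes it. Deferring the moves of a local search in the same way gives the optimal factor in terms of the two curvatures.

The results assume monotone costs, and the algorithms without additive error have large exponents. We have not evaluated the algorithms experimentally. We leave open whether Theorem 4 can be made deterministic.

## References

N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5(1), 1995.

I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41, 1981.

I. Bogunovic, J. Zhao, and V. Cevher. Robust maximization of non-submodular objectives. In *AISTATS*, 2018.

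N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 14(3), 2018.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3), 1984.

A. Ene and H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*, 2019.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

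R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In *NIPS*, 2013.

Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 38(4), 2013.

E. Mizrachi, R. Schwartz, J. Spoerhase, and S. Uniyal. A tight approximation for submodular maximization with mixed packing and covering constraints. In *ICALP*, 2019.

K. Nagano and Y. Kawahara. Structured convex optimization under submodular constraints. In *UAI*, 2013.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

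G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

M. R. Padmanabhan, Y. Zhu, S. Basu, and A. Pavan. Maximizing submodular functions under submodular constraints. In *UAI*, PMLR 216:1618–1627, 2023.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1), 2004.

M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

K. Vombatkere and E. Terzi. Approximate Pareto frontiers for submodular utility and cost tradeoffs. arXiv:2602.15964, 2026.

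Y. Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. arXiv:1607.04527, 2016.
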